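# A direct proof of the smoothness estimates for translation invariant soft-thresholding of periodic signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berkner and Wells stated that soft-thresholding of the translation invariant wavelet transform gives, with probability tending to one, an estimate at least as smooth as the signal. We give a direct proof for periodic signals. It treats Besov and Triebel spaces together, for all $0<p,q\le\infty$ and the full stated range of smoothness, with constants that depend on the space. Their first estimate is proved for every fixed depth of decomposition and for maximal or nearly maximal depth. Their second estimate, whose constant depends on the depth, is proved for every depth. Examples show that periodicity, some restriction on the depth in the first estimate, and dependence of the constant on the space are necessary.

## 1 Introduction

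Donoho [7] showed that soft-thresholding in an orthogonal wavelet basis does not, with high probability, increase Besov and Triebel norms by more than a constant factor. His argument combines the shrinkage of every coefficient with a description of these norms by interpolating and hybrid wavelet transforms [6].

Translation invariant denoising [3] averages this estimator over all shifts. The corresponding smoothness result is Theorem 6.4 of Berkner and Wells [1]. They control the noise by a normal comparison inequality and three lemmas on covariances. They then invoke Donoho's theory for each shift. Averaging over the shifts is harmless for a norm, but needs a further argument when $p<1$ or $q<1$. Later, Haltmeier and Munk [11] obtained finer bounds for the largest noise coefficient, as well as smoothness estimates for thresholding in frames.

In this paper the noise is handled by a union bound, and smoothness follows from one pointwise inequality. Near a given point, the estimate is a linear projection of the signal at a suitable level, up to errors that decay geometrically away from that level. We need no normal comparison, no wavelet characterization of a function space, and no vector-valued maximal inequality. The only substantial results quoted are the scalar maximal inequalities of Hardy–Littlewood and Peetre.

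The statement in [1] has to be made precise in three respects. Section 6 shows that it is false otherwise.

* Boundary effects are neglected in [1]. We take the transform and the signal to be periodic.
* The relation between the depth $L$ and the sample size $N$ is left open. We prove the first estimate when $2^L=o(\log N)$ and when $L/\log_2N\to1$. It fails for $L=\lfloor\frac14\log_2N\rfloor$.
* As in [7], the constants depend on the function space. They cannot depend on the wavelet and on $p$ alone, as written in [1].

Several ideas are borrowed. The shrinkage principle and the functions $\psi_l$ of Section 3 come from [6, 7]. Thresholding is interpreted as a variable bandwidth method in [8]. Section 4 uses standard almost orthogonality estimates [9] and a frequency envelope in the sense of Tao [15]. Splitting a sum at a level that depends on the point is Hedberg's device [12]. Geometric decay is used to reach every index $q$ in Oru's lemma (see [2]) and, for linear averaging operators, in [10].

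Section 2 fixes the notation, and Section 3 describes the transform. Two pointwise lemmas are proved in Section 4. The denoising model and the theorem follow in Section 5, the examples in Section 6, and some final remarks in Section 7.

## 2 Wavelet systems and function spaces

Let $\phi,\psi$ be the Daubechies system with $D\ge2$ vanishing moments [4]. Thus
$$\phi(y)=\sqrt2\sum_kh_k\phi(2y-k),\qquad \psi(y)=\sqrt2\sum_k\tilde h_k\phi(2y-k),\qquad \tilde h_k=(-1)^kh_{1-k}.$$
The filter $h$ is supported in $\{0,\dots,2D-1\}$, and $h_0h_{2D-1}\ne0$. The filter $\tilde h$ annihilates polynomials of degree less than $D$. We write $Reg(\cdot)$ for the highest order of continuous differentiability.

The autocorrelation function $\Phi(y)=\int\phi(v)\phi(y+v)\,dv$ is the Deslauriers–Dubuc function [5, 6]. It satisfies $\Phi(k)=\delta_{0,k}$, and $\sum_ku(k)\Phi(y-k)=u(y)$ for polynomials $u$ of degree less than $2D$.

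Signals are continuous 1-periodic functions on $\mathbb R$. Fix a smooth even function $\chi$ that equals 1 on $[0,1]$, lies strictly between 0 and 1 on $(1,2)$, and vanishes on $[2,\infty)$. Let $\Delta_0$ be the Fourier multiplier $\chi(k)$, and let $\Delta_m$, $m\ge1$, be the multiplier $\chi(2^{-m}k)-\chi(2^{1-m}k)$. For $0<p,q\le\infty$ the Besov and Triebel spaces [14, 16] are defined by
$$\|u\|_{B^s_{p,q}}=\|(2^{ms}\Delta_mu)_m\|_{\ell^q(L^p)},\qquad \|u\|_{F^s_{p,q}}=\|(2^{ms}\Delta_mu)_m\|_{L^p(\ell^q)}.$$
For $F^s_{\infty,q}$ the mixed norm is replaced by the Carleson quasi-norm of [9]. We only need that this quasi-norm is monotone, is dominated by that of $L^\infty(\ell^q)$, and gives a space embedded in $B^s_{\infty,\infty}$.

Throughout, $\mathcal F$ is one of these spaces with $s>1/p$. The letter $C$ denotes constants that depend only on $\phi$ and $\mathcal F$. We use two standard facts ([14, Ch. 3], [13]). First, for $u\in\mathcal F$ the series $\sum\Delta_mu$ converges uniformly to $u$, and
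$$\|u\|_\infty\le C\|u\|_{\mathcal F}.\tag{1}$$
Second, let $a>0$ and $\nu\in\mathbb N_0$, and let $u$ be a trigonometric polynomial of degree at most $2^{m+1}$. Then
$$\sup_y\frac{2^{-m\nu}|u^{(\nu)}(y)|}{(1+2^m|x-y|)^a}\le C_{a,\nu}\sup_y\frac{|u(y)|}{(1+2^m|x-y|)^a}\le C'_{a,\nu}\big(\mathcal M|u|^{1/a}(x)\big)^a.\tag{2}$$
Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^{ap}$ when $ap>1$.

## 3 The translation invariant discrete wavelet transform

Let $N=2^J\ge4D$ and $1\le L\le J$. Vectors in $\mathbb R^N$ are regarded as $N$-periodic sequences. Starting from $S_0=\mathrm{id}$, set
$$(S_lv)_k=\sum_ih_i(S_{l-1}v)_{k+2^{l-1}i},\qquad (R_lv)_k=\sum_i\tilde h_i(S_{l-1}v)_{k+2^{l-1}i}.$$
The transform and its averaging inverse are, as in [1, Eqs.(6), (8)],
$$M_L=(R_1^T,\dots,R_L^T,S_L^T)^T,\qquad M_L^\dagger=(2^{-1}R_1^T,\dots,2^{-L}R_L^T,2^{-L}S_L^T).$$
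Each row of $M_L$ is a shifted row of the orthogonal periodic wavelet transform, so it is a unit vector. The orthogonality relation of the filters gives
$$S_l^TS_l+R_l^TR_l=2S_{l-1}^TS_{l-1}.\tag{3}$$

We interpolate a sequence $v$ by $Iv(y)=\sum_{k\in\mathbb Z}v_k\Phi(Ny-k)$. For a function $u$ let $\mathbf u=(u(k/N))_k$. With $l=J-j$, define
$$c_j(u)=2^{-l/2}R_l\mathbf u,\qquad V_jb=I(2^{-l/2}R_l^Tb).$$
Define $\bar c_j$ and $\bar V_j$ in the same way with $S_l$, and put $P_ju=\bar V_j\bar c_j(u)$. By Eq.(3),
$$P_Ju=I\mathbf u,\qquad P_{j+1}u=P_ju+V_jc_j(u).\tag{4}$$
All filters are finite, so these formulas also make sense for polynomials $u$.

We call a functional *local at $(j,y)$* if it has the form $u\mapsto\sum_i\alpha_iu(y_i)$, a finite sum with $\sum|\alpha_i|\le C$ and $|y_i-y|\le C2^{-j}$.

**Lemma 3.1**

1. *The functionals $u\mapsto c_j(u)_k$ and $u\mapsto\bar c_j(u)_k$ are local at $(j,k/N)$.*
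2. *For $0\le\nu\le Reg(\phi)$, and likewise for $\bar V_j$,*
$$2^{-j\nu}|(V_jb)^{(\nu)}(y)|\le C\max\{|b_k|:|k/N-y|\le C2^{-j}\}.$$
3. *If $u$ is a polynomial of degree less than $D$, then $c_j(u)=0$ and $P_ju=u$.*

**Proof:** Write $(R_lv)_k=\sum_i\tilde h^{(l)}_iv_{k+i}$. Iterating the scaling equations gives
$$\sum_i\tilde h_i^{(l)}\phi(y-i)=2^{-l/2}\psi(2^{-l}y).$$
Replace $y$ by $y+v$ and integrate against $\phi(v)$. Then
$$\sum_i\tilde h_i^{(l)}\Phi(y-i)=2^{-l/2}\psi_l(2^{-l}y),\qquad \psi_l(y)=\int\psi(y+2^{-l}v)\phi(v)\,dv .$$
In particular $\tilde h_i^{(l)}=2^{-l/2}\psi_l(2^{-l}i)$. Hence
$$c_j(u)_k=2^{-l}\sum_i\psi_l(2^{-l}i)\,u\Big(\frac{k+i}N\Big),\qquad V_jb(y)=2^{-l}\sum_kb_k\,\psi_l\Big(2^j\Big(y-\frac kN\Big)\Big).$$
The functions $\psi_l$ are supported in a fixed interval, and their derivatives up to order $Reg(\phi)$ are bounded uniformly in $l$. Each sum therefore has at most $C2^l$ nonzero terms. This proves parts 1 and 2. For $S_l$, replace $\psi$ by $\phi$.

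The operator $S_{l-1}$ preserves the polynomial sequences of degree less than $D$, and $\tilde h$ annihilates them. So $c_j(u)=0$ in part 3, and Eq.(4) gives $P_ju=I\mathbf u=u$. □

## 4 Two pointwise estimates

This section does not involve wavelets. Fix $f\in\mathcal F$ and an integer $r>s$. Choose $\varepsilon>0$ so small that
$$a:=s-4\varepsilon>1/p,\qquad s+3\varepsilon\le r.$$
For a point $x$, which we suppress in the notation, put $w_j(y)=1+2^j|x-y|$ and
$$A_m=2^{ms}\sup_y\frac{|\Delta_mf(y)|}{w_m(y)^a},\qquad H_j=\sup_{m\ge0}2^{-\varepsilon|j-m|}A_m .$$
By the triangle inequality,
$$H_j\le2^{\varepsilon|j-m|}H_m.\tag{5}$$
As functions of $x$, the $H_j$ satisfy
$$\|(H_j)_j\|_{\ell^q(L^p)}\le C\|f\|_{B^s_{p,q}},\qquad \|\sup_jH_j\|_p\le C\|f\|_{F^s_{p,q}}.\tag{6}$$
Indeed, Eq.(2) and $ap>1$ give
$$\|A_m\|_p\le C\|2^{ms}\Delta_mf\|_p,\qquad \|\sup_mA_m\|_p\le C\big\|\sup_m2^{ms}|\Delta_mf|\big\|_p .$$
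The second of these proves the second bound in Eq.(6). For the first bound, estimate the supremum defining $H_j$ by an $\ell^p$ sum. This gives $\|H_j\|_p\le C\sup_m2^{-\varepsilon|j-m|/2}\|A_m\|_p$, and we take the $\ell^q$ quasi-norm in $j$. In particular, all $H_j$ are finite for almost every $x$, and we consider only such $x$.

**Lemma 4.1** *If $\Lambda$ is local at $(j,y)$ and vanishes on polynomials of degree less than $r$, then*
$$|\Lambda f|\le C2^{-js}H_j\,w_j(y)^a.$$

**Proof:** For $m\ge j$ we have $w_m\le C2^{m-j}w_j(y)$ at the nodes of $\Lambda$. Therefore
$$|\Lambda\Delta_mf|\le C2^{-ms}2^{(m-j)a}A_mw_j(y)^a .$$
For $m<j$, subtract from $\Delta_mf$ its Taylor polynomial of degree $r-1$ at $y$. The first inequality in Eq.(2) then gives
$$|\Lambda\Delta_mf|\le C2^{-ms}2^{(m-j)r}A_mw_j(y)^a .$$
Both bounds are at most $C2^{-js}2^{-3\varepsilon|j-m|}A_mw_j(y)^a$. Use $A_m\le2^{\varepsilon|j-m|}H_j$ and sum over $m$. □

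**Lemma 4.2** *Let $u\in C^r$ and $v\in C^0$ be periodic, and let $j\ge0$. Suppose that for all $y$*
$$|u(y)-v(y)|+2^{-jr}|u^{(r)}(y)|\le\beta\,2^{-js}w_j(y)^{a+\varepsilon}.$$
*Then for all $m\ge0$*
$$2^{ms}|\Delta_mu(x)-1_{m\le j}\,\Delta_mv(x)|\le C\beta\,2^{-3\varepsilon|j-m|}.$$

**Proof:** The operator $\Delta_m$ is convolution on $\mathbb R$ with $2^m\kappa(2^m\cdot)$, where $\kappa$ is one of two fixed Schwartz functions. Such a kernel has bounded integral against $w_m^{a+\varepsilon}$.

For $m\le j$, apply this to $u-v$. Since $w_j\le2^{j-m}w_m$ and $a+\varepsilon=s-3\varepsilon$, the claim follows.

For $m>j$, the function $\hat\kappa$ vanishes near 0, so $\kappa$ is the $r$-th derivative of a Schwartz function. Integrate by parts $r$ times and use $w_j\le w_m$. This gives the bound $C\beta2^{-(r-s)(m-j)}$. □

Taking $v=0$ and letting $x$ vary, we obtain in particular
$$\|u\|_{\mathcal F}\le C2^{js}\big(\|u\|_\infty+2^{-jr}\|u^{(r)}\|_\infty\big).\tag{7}$$

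## 5 Denoising with redundant wavelet coefficients

### 5.1 The noise

The data are $\mathbf d=\mathbf f+\sigma\mathbf z$, where $\sigma>0$ and $\mathbf z$ has independent $N(0,1)$ entries. Let $\delta_L\le1$ be the largest absolute correlation between two distinct entries of $M_L\mathbf z$. The threshold of [1] and the interpolated estimate are
$$t=\sigma\sqrt{2(1+\delta_L)\log((L+1)N)},\qquad g^*=I\big(M_L^\dagger\,\eta_t(M_L\mathbf d)\big).$$
Here $\eta_t(y)=\mathrm{sgn}(y)(|y|-t)_+$ acts entrywise.

Two rows of $R_1$ that differ by a shift of $2D-1$ overlap in exactly one entry. Hence $\delta_L\ge|h_0h_{2D-1}|$. With $\gamma=1-(1+|h_0h_{2D-1}|)^{-1/2}>0$, consider the event
$$E=\{\sigma\|M_L\mathbf z\|_\infty\le(1-\gamma)t\}.$$
The vector $M_L\mathbf z$ has $K=(L+1)N$ standard normal entries, and $(1-\gamma)t\ge\sigma\sqrt{2\log K}$. The union bound and the Gaussian tail estimate give
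$$P(E^c)\le K\,P\{|z_1|>\sqrt{2\log K}\}\le(\pi\log N)^{-1/2}.\tag{8}$$

We use three immediate properties of thresholding. If $|\xi|\le(1-\gamma)\tau$ and $b=\eta_\tau(c+\xi)$, then
$$|b|\le|c|,\qquad |b-c|\le2\tau,\qquad b=0\ \text{ if }|c|\le\gamma\tau.\tag{9}$$

### 5.2 The smoothness theorem

Let $\mathcal S$ consist of all spaces $B^s_{p,q}$ and $F^s_{p,q}$ with $0<p,q\le\infty$ and $1/p<s<\min(Reg(\phi),D)$. Let $\mathcal S'$ be defined in the same way with $1/p<s<Reg(\Phi)$. These classes contain the two scales of [1, Theorem 6.4].

**Theorem 5.1** *There are constants $C=C(\phi,\mathcal F)$ and $C_L=C(\phi,\mathcal F,L)$, independent of $f$ and $N$, with the following properties for every continuous periodic $f$.*

1. *On the event $E$, for all $\mathcal F\in\mathcal S$,*
$$\|g^*\|_{\mathcal F}\le C\|f\|_{\mathcal F}+C\,(N/2^L)^s\min\{\|f\|_\infty,\,2^{-L/2}t\}.\tag{10}$$
2. *If $L/\log_2N\to1$ or $2^L=o(\log N)$, in particular if $L=\log_2N$ or $L$ is fixed, then*
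$$P\{\|g^*\|_{\mathcal F}\le C\|f\|_{\mathcal F}\ \ \forall\mathcal F\in\mathcal S\}\to1\quad\text{for }N\to\infty.$$
3. *For every choice of depths $L=L(N)$,*
$$P\{\|g^*\|_{\mathcal F}\le C_L\|f\|_{\mathcal F}\ \ \forall\mathcal F\in\mathcal S'\}\to1\quad\text{for }N\to\infty.$$

Parts 2 and 3 are Eqs.(27) and (29) of [1]. The latter is stated there under the hypothesis that thresholding removes all wavelet coefficients. We do not need that hypothesis.

**Proof:** We work on $E$, which depends on neither $f$ nor $\mathcal F$, and we may assume $f\in\mathcal F$. Put $j_0=J-L$. With $l=J-j$, let
$$\tau_j=2^{-l/2}t,\qquad b_j=2^{-l/2}\eta_t(R_l\mathbf d),\qquad \bar b=2^{-L/2}\eta_t(S_L\mathbf d).$$
Eq.(9) applies entrywise to the triples $(b_j,c_j(f),\tau_j)$ and $(\bar b,\bar c_{j_0}(f),\tau_{j_0})$. Moreover,
$$g^*=e+P_{j_0}f+\sum_{j=j_0}^{J-1}V_jb_j,\qquad e=\bar V_{j_0}(\bar b-\bar c_{j_0}(f)).$$

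**1.** Take $r=\min(Reg(\phi),D)$ in Section 4. By Eq.(9) and Lemma 3.1, the entries of $\bar b-\bar c_{j_0}(f)$ are at most $C\min\{\|f\|_\infty,\tau_{j_0}\}$ in absolute value. Lemma 3.1 and Eq.(7) then bound $\|e\|_{\mathcal F}$ by the last term of Eq.(10). It remains to show that $\|g^*-e\|_{\mathcal F}\le C\|f\|_{\mathcal F}$.

Fix $x$ and put $\rho_j=2^{-js}H_j/\tau_j$. Since $\tau_j$ increases with $j$, Eq.(5) gives $\rho_{j+1}\le2^{-(s-\varepsilon)}\rho_j$. Note that $s-\varepsilon\ge\max(a,\varepsilon)$. Let $n$ be the first $j\in\{j_0,\dots,J-1\}$ with $\rho_j\le1$, and let $n=J$ if there is none. By Eq.(4),
$$g^*-e=P_nf+\sum_{j=j_0}^{J-1}V_j\tilde b_j,\qquad \tilde b_j=b_j-1_{j<n}\,c_j(f).$$
We claim that
$$|\tilde b_{j,k}|\le C\,2^{-\varepsilon|j-n|}\,2^{-js}H_j\,w_j(k/N)^{a+\varepsilon}.\tag{11}$$

If $j<n$, then $\rho_j\ge2^{\varepsilon(n-1-j)}$. So Eq.(11) follows from
$$|\tilde b_{j,k}|\le2\tau_j=2\cdot2^{-js}H_j/\rho_j.$$

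If $j\ge n$, then $\rho_j\le2^{-a(j-n)}$. Suppose $b_{j,k}\ne0$ and write $w=w_j(k/N)$. Eq.(9) and Lemmas 3.1 and 4.1 give
$$\gamma\tau_j<|c_j(f)_k|\le C2^{-js}H_jw^a\le C\tau_j(2^{n-j}w)^a .$$
Hence $1\le C(2^{n-j}w)^\varepsilon$. Multiplying this by $|b_{j,k}|\le|c_j(f)_k|\le C2^{-js}H_jw^a$ proves Eq.(11).

We now apply Lemma 4.2 to each term of the decomposition.

* By Eq.(11) and Lemma 3.1, it applies at level $j$ to $u=V_j\tilde b_j$ and $v=0$, with $\beta=C2^{-\varepsilon|j-n|}H_j$.
* By Lemma 3.1, the functionals $f\mapsto P_nf(y)-f(y)$ and $f\mapsto2^{-nr}(P_nf)^{(r)}(y)$ are local at $(n,y)$ and vanish on polynomials of degree less than $r$. By Lemma 4.1, Lemma 4.2 therefore applies at level $n$ to $u=P_nf$ and $v=f$, with $\beta=CH_n$.

Adding these estimates and using Eq.(5), we get
$$\begin{aligned}2^{ms}|\Delta_m(g^*-e)(x)|&\le2^{ms}|\Delta_mf(x)|+C\sum_{j\ge0}2^{-3\varepsilon|j-m|}2^{-\varepsilon|j-n|}H_j\\&\le2^{ms}|\Delta_mf(x)|+C\,2^{-\varepsilon|m-n|}H_m .\end{aligned}\tag{12}$$
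For a Besov space, drop the factor $2^{-\varepsilon|m-n|}$ and use the first bound in Eq.(6). For a Triebel space, the last term has $\ell^q$ quasi-norm at most $C\sup_mH_m$, whatever the value of $n=n(x)$, and we use the second bound. This proves Eq.(10).

**2.** By Lemma 3.1 we have $\|M_L\mathbf f\|_\infty\le C_02^{L/2}\|f\|_\infty$, where $C_0$ depends only on $\phi$. Since $t\ge\sigma\sqrt{\log N}$, Eq.(9) shows that
$$g^*=0\quad\text{if}\quad C_02^{L/2}\|f\|_\infty\le\gamma\sigma\sqrt{\log N}.\tag{13}$$
Together with Eq.(8), this settles the cases $f=0$ and $2^L=o(\log N)$.

If $f\ne0$ and $L/J\to1$, then $(N/2^L)^r2^{-L/2}t\to0$. For $N$ beyond a bound independent of $\mathcal F$, the last term of Eq.(10) is therefore at most $C\|f\|_\infty$. Eqs.(1) and (8) give the claim.

**3.** Let $N$ be so large that $C_0\|f\|_\infty\le\gamma\sigma(\log N)^{1/4}$. By Eq.(13), either $g^*=0$ or $\log N<4^L$.

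Eq.(9) and Lemma 3.1 give $\|g^*\|_\infty\le C(L+1)\|f\|_\infty$. Take $r=Reg(\Phi)$. Since $g^*=\sum_kg^*(k/N)\Phi(N\cdot-k)$, the same bound holds for $N^{-r}\|(g^*)^{(r)}\|_\infty$. If $g^*\neq0$, Eq.(7) with $j=J$ and Eq.(1) now yield
$$\|g^*\|_{\mathcal F}\le C(L+1)N^s\|f\|_\infty\le C(L+1)\exp(s4^L)\,\|f\|_{\mathcal F}.$$
Eq.(8) completes the proof. □

**Remark:** Part 3 is easy because its constant may depend on $L$. Under the additional hypothesis of [1], that $b_j=0$ for all $j$, more can be said. For fixed $L$ the estimate $g^*$ is eventually zero on $E$. For $L=J$ it is a constant of size at most $C\|f\|_\infty$. In both cases no dependence on $L$ is needed.

For general $L$ this hypothesis gives $g^*-e=P_{j_0}f$. Taking autocorrelations in the iterated scaling equation for $\phi$ shows that
$$P_ju=2^{-l}\sum_ku(k/N)\,\Phi\big(2^j(\cdot-k/N)\big).$$
By Eq.(4), $P_j$ reproduces polynomials of degree less than $2D$, because $R_l^TR_l$ annihilates them. Lemmas 4.1 and 4.2 thus apply with $r=\min(Reg(\Phi),2D)$. They give $\|P_{j_0}f\|_{\mathcal F}\le C\|f\|_{\mathcal F}$ for $1/p<s<r$, with $C$ independent of $L$ and $N$. This is where averaging over shifts gains smoothness.

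## 6 Examples

The following examples justify the qualifications made in the introduction. They are not used in the proof, and they apply to every interpolation of the estimated values $g_k^*=g^*(k/N)$. We assume $Reg(\phi)\ge1$, so that the Hölder space $C^{1/2}=B^{1/2}_{\infty,\infty}$ belongs to $\mathcal S$.

First let $f$ be a constant $\alpha$ with $2^{L/2}\alpha\ge2t$. On $E$ all wavelet coefficients are removed, and every scaling coefficient is reduced by exactly $t$. Hence
$$g_k^*=\alpha-2^{-L/2}t+\sigma X_k,\qquad X=2^{-L}S_L^TS_L\mathbf z .$$
Put $Q=4D2^L$ and suppose $N\ge4Q$. The filter that defines $X$ has sum 1 and length less than $Q$. So $X_0,X_Q,X_{2Q},X_{3Q}$ are independent centered normal variables of variance at least $1/Q$. On $E$, the $C^{1/2}$ seminorm of any interpolation is therefore at least
$$\sigma|X_Q-X_0|(N/Q)^{1/2}\ge\sigma|Z|N^{1/2}/Q,\tag{14}$$
where $Z$ is standard normal.

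*Intermediate depth.* Take $\alpha=1$ and $L=\lfloor J/4\rfloor$. The right side of Eq.(14) is of order $N^{1/4}|Z|$. So part 2 of the theorem does not hold for arbitrary $L(N)$.

*Uniformity in the signal.* Take $L$ fixed and $\alpha=2t$. Then $\|f\|_{\mathcal F}=O(\sqrt{\log N})$, while Eq.(14) is of order $N^{1/2}|Z|$. For fixed $L$, the limits in parts 2 and 3 are thus not uniform in $f$. In contrast, for bounded $J-L$, Eq.(10) gives a uniform bound.

*Dependence on the space.* Take $\alpha=1$, and keep $J-L$ fixed with $N\ge4Q$. A function with at most one nonzero block $\Delta_m$ has its spectrum in $\{0,\pm1\}$ or in some $\{\pm2^m\}$. Its samples then lie in one of countably many subspaces of dimension at most three. Since four of the $X_k$ are independent, almost surely on $E$ every interpolation has two nonzero blocks. Its $B^{1/2}_{\infty,q}$ quasi-norm tends to infinity as $q\to0$, whereas that of $f$ equals 1. So the constant cannot depend on $\phi$ and $p$ alone.

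*Periodicity.* Finally, apply the transform with $L=J$ to the samples of $f(y)=y$ on $[0,1)$. On $E$ the levels with $2^l\le ct^2$ are removed, for a small constant $c>0$. Lemma 3.1 then gives $|g_0^*-g_{N-1}^*|\le C/t^2\to0$.

At a grid point at distance at least $\lambda t^2/N$ from both endpoints, only levels with $2^l\ge c\lambda t^2$ contribute to $g^*-f$. Each contributes at most $C2^{-l/2}t$. For a large fixed $\lambda$ the total error is below $1/10$. Thus, for large $N$, any interpolation changes by at least $1/3$ on an interval of length $O(t^2/N)$ at one end of $[0,1]$. Its $C^{1/2}[0,1]$ norm tends to infinity, although $f$ is smooth.

## 7 Concluding remarks

The proof uses the thresholding rule only through Eq.(9). On $E$, hard-thresholding at the same level $t$ also satisfies Eq.(9), with $|b|\le(1+1/\gamma)|c|$ in place of $|b|\le|c|$. Theorem 5.1 therefore holds for hard-thresholding as well, a case left aside in [1]. Similarly, the correlations enter only through the margin $\gamma$. One may replace $\delta_L$ by any fixed $\delta>0$, with constants depending on $\delta$.
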